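# Hubs and Label Complexity of Partially Absorbing Random Walks on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially absorbing random walk with regularizer $\alpha I$ ranks vertices by absorption probability, and classifies a vertex by its highest-ranked labeled vertex. We study the worst case of both methods for $0<\alpha\le1$ on unweighted graphs of bounded degree. Let $H$ be the largest number of queries that can share one vertex among their top $k$ results. If $\alpha\le 1/(2k^2)$, then $H=O(k^5)$, whatever the size of the graph. The exponent 2 is sharp: for $\alpha=k^{-\gamma}$ with fixed $0\le\gamma<2$, we prove $\log_2H\sim\frac{(2-\gamma)^2}{8}\log_2^2k$, attained on trees of maximum degree 3. Even as $\alpha\to0$, graphs of maximum degree 4 give $H\ge k^{3-o(1)}$. The same asymptotic formula governs the expected number of mistakes per cut edge when vertices are labeled independently with probability $1/k$. With $n$ vertices and a bounded number of cut edges, a fixed $\alpha$ needs $n\,2^{-(1+o(1))\sqrt{2\log_2 n}}$ random labels in the worst case. For $\alpha\le n^{-2/3}/2$, any fixed error rate is reached with $O(n^{2/3})$ labels.

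## 1 Introduction

A similarity measure on a graph is useful only if its results depend on the query. Hitting and commute times can fail this test, since on many large graphs they are determined almost entirely by degrees [12]. The same few vertices, called *hubs* [9], are then returned for nearly every query. A nearest neighbor classifier spreads their labels over the whole graph.

Wu, Li, So, Wright and Chang [15] proposed the absorption probabilities of partially absorbing random walks (PARWs) as an alternative. They related these probabilities to conductance and advocated the regularizer $\Lambda=\alpha I$. In their experiments, with a very small $\alpha$, each vertex takes the class of the labeled vertex most likely to absorb it. Their analysis gives no error bound for this rule and no condition on $\alpha$. What is the best guarantee that the rule admits, and how small must $\alpha$ be to obtain it?

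We study this question on bounded-degree graphs whose weights lie within a bounded ratio. Suppose each vertex is labeled independently with probability $p$. For $\alpha\le p^2$, the expected number of mistakes per cut edge is polynomial in $1/p$, with no assumption of dimension or expansion. For $\alpha=p^\gamma$ with $0\le\gamma<2$, the worst case is superpolynomial, and we determine its logarithm asymptotically. Taking $\alpha\to0$ still does not make the rule optimal. It can make $p^{-3+o(1)}$ mistakes on account of a single cut edge, where a simple method makes $O(1/p)$. In this limit our upper bound is $O(p^{-5})$, and we do not determine the exact exponent.

Section 2 sets up the problem, Section 3 states the results, and Section 4 describes the examples. All proofs but one are in the appendix.

## 2 Ranking and Classification by Absorption

Let $\mathcal G=(\mathcal V,W)$ be a finite, connected, undirected graph without loops on $n\ge2$ vertices, with degrees $d_x=\sum_yw_{xy}$ and Laplacian $L$. Call it *$\Delta$-bounded* if every positive weight is at least 1 and every degree is at most $\Delta$. This includes unweighted graphs of maximum degree $\Delta$, and all our examples are unweighted. Throughout, graphs are $\Delta$-bounded, $\Delta\ge3$, $0<\alpha\le1$, and logarithms are to base 2. The letter $C$ denotes absolute constants.

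A PARW at $x$ is absorbed with probability $\alpha/(d_x+\alpha)$ and moves to $y$ with probability $w_{xy}/(d_x+\alpha)$. Its absorption probabilities form the symmetric, positive, stochastic matrix $[a_{xy}]=\alpha(L+\alpha I)^{-1}$ [15]. Write $g_u(x)=a_{ux}/\alpha$, so that

$$(d_x+\alpha)\,g_u(x)=\mathbf 1[x=u]+\sum_yw_{xy}\,g_u(y).\tag{1}$$

By (1), every $x\ne u$ has a neighbor with a strictly larger value of $g_u$. Hence there is an *ascending path* from $x$ to $u$, along which $g_u$ strictly increases.

### 2.1 Hubs and Mistakes

Let $S(u,v)=\{x:a_{ux}>a_{uv}\}$ be the set of vertices that the query $u$ ranks above $v$, and put

$$N_k(v)=\#\{u:|S(u,v)|<k\}.$$

This counts the queries with $v$ among their top $k$ results, resolving ties in favor of $v$. Let $H_\Delta(k,\alpha)$ be its supremum over all graphs and vertices.

For classification, the vertices are partitioned into at least two nonempty classes. An edge between different classes is a *cut edge*. Each vertex reveals its class independently with probability $p$. Following [15], vertex $u$ receives the class of a labeled vertex $y$ maximizing $a_{uy}$, with ties broken arbitrarily. If nothing is labeled, all vertices count as mistakes. Let $M_\Delta(p,\alpha)$ be the supremum, over graphs and partitions, of the expected number of mistakes divided by the number of cut edges. A single edge shows that $M_\Delta\ge1$ for $p\le1/2$.

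**Proposition 2.1.** *Let $Z$ consist of one endpoint of each cut edge. The expected number of mistakes is at most*

$$\sum_{z\in Z}\ \sum_{k\ge1}p(1-p)^{k-1}N_k(z).\tag{2}$$

*Proof.* Suppose $u$ receives a wrong class from $y$. An ascending path from $y$ to $u$ crosses a cut edge, so $a_{uz}\ge a_{uy}$ for some $z\in Z$. Then $S(u,z)$ contains no labeled vertex. This also holds when nothing is labeled. The expectation is therefore at most $\sum_z\sum_u(1-p)^{|S(u,z)|}$, which equals (2). □

### 2.2 Relations with Earlier Work

**Relations with Stone's Lemma.** In $\mathbb R^d$, barring ties, a point is among the $k$ nearest neighbors of at most $2^{O(d)}k$ others. This fact underlies Stone's consistency theorem [10]. Theorem 3.2 below is an analogue that needs no ambient space. Suzuki et al. [11] proposed that Laplacian kernels reduce hubs, on the basis of a centering property and experiments. We know of no earlier worst-case bound on $N_k$ beyond the $O(\Delta^k)$ given by ascending paths.

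**Relations with Laplacian Methods.** Wu, Li and Chang studied the variation of PARWs across cuts [13] and the choice of regularizer [14]. Regularized Laplacian classifiers [1] and Poisson learning [4] use closely related kernels, but add the contributions of the labels instead of taking their maximum. Hoffmann et al. [8] proved consistency of other Laplacian-based classifiers for nearly disconnected clusters.

**Relations with Cut-Based Bounds.** Herbster, Lever and Pontil [7] showed that online Laplacian interpolation can make order $\sqrt n$ mistakes despite a small cut. Their remedy lists the vertices in depth-first order, which at most doubles the number of cut edges. In our model, the nearest labeled vertex in that list gives $O(1/p)$ expected mistakes per cut edge, by the argument of Proposition 2.1. This is our benchmark.

## 3 PARWs in the Worst Case

Both $H_\Delta$ and $M_\Delta$ are governed by

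$$F(k,\alpha)=\tfrac18\log^2(1+\alpha k^2).$$

**Theorem 3.1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\Delta\ge3$, $0<\alpha\le1$, $k\ge1$ and $0<p\le1/2$,*

$$|\log H_\Delta(k,\alpha)-F(k,\alpha)|\le\varepsilon F(k,\alpha)+C_\varepsilon\log(\Delta k),$$

$$|\log M_\Delta(p,\alpha)-F(1/p,\alpha)|\le\varepsilon F(1/p,\alpha)+C_\varepsilon\log(\Delta/p).$$

*The lower bounds hold on unweighted trees of maximum degree 3, with a single cut edge.*

For fixed $\Delta$, then, $H_\Delta$ is polynomial in $k$ if and only if $\alpha\le k^{-2}\,2^{O(\sqrt{\log k})}$. For $\alpha=k^{-\gamma}$ with fixed $0\le\gamma<2$,

$$\log H_\Delta(k,\alpha)\sim\log M_\Delta(1/k,\alpha)\sim\frac{(2-\gamma)^2}{8}\log^2k .$$

The scale $k^{-2}$ has a simple meaning. A walk may need about $k^2$ steps to leave a set of $k$ vertices, so this is the scale at which it can be absorbed before leaving its top $k$ results.

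### 3.1 Small Absorption Rates

Below this scale we have explicit polynomial bounds.

**Theorem 3.2.** *If $\alpha k^2\le1/2$, every vertex $v$ of a $\Delta$-bounded graph satisfies*

$$N_k(v)\le C\min\{\Delta^4k^5,\ \Delta\sqrt{nk^3}\}.$$

One might hope to improve this to a bound linear in $k$, as in Euclidean space. The next theorem rules out every exponent below 3.

**Theorem 3.3.** *For $\Delta\ge4$ and $k\ge2$,*

$$\frac{k^3}{C\log^{12}k}\le\liminf_{\alpha\to0}H_\Delta(k,\alpha)\le\limsup_{\alpha\to0}H_\Delta(k,\alpha)\le C\Delta^4k^5 .$$

*The same bounds hold for $M_\Delta(p,\alpha)$ with $p\le 1/2$ and $1/p$ in place of $k$.*

### 3.2 The Number of Labels

A very strong form of the cluster assumption is that only a bounded number of edges join the classes. Even then the choice of $\alpha$ matters.

**Corollary 3.4.** *Fix $\Delta\ge3$ and a bound on the number of cut edges, and let $n\to\infty$.*

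*(a) Fix $\alpha\in(0,1]$ and $c>0$, and let $p=2^{-c\sqrt{2\log n}}$. If $c<1$, the expected fraction of mistakes tends to 0 uniformly over the graphs. If $c>1$, it is at least $1/2-o(1)$ along a sequence of trees with two equal classes joined by one edge.*

*(b) If $\alpha\le n^{-2/3}/2$, the expected fraction of mistakes is $O((np^3)^{-1/2})$.*

## 4 Examples

Call a graph a *$k$-decoy* if it has a designated set $Y$ of at least $k$ vertices joined to the rest by a single edge. A vertex $u\notin Y$ is *misled* if fewer than $k$ vertices $x\notin Y$ satisfy $a_{ux}\ge\min_{y\in Y}a_{uy}$.

By ascending paths, the endpoint in $Y$ of the joining edge maximizes $a_{uy}$ over $Y$. It is therefore in the top $k$ of every misled vertex. Now take $Y$ as one class and its complement as the other. A misled vertex is misclassified with probability at least

$$(1-p)^k\big(1-(1-p)^{|Y|}\big).\tag{3}$$

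This exceeds $1/11$ when $p\le1/2$ and $k=\lfloor1/p\rfloor$. So it suffices to construct decoys with many misled vertices.

**A tree for a given $\alpha$.** Let $k\ge4$, let $b$ be a power of two in $[\log k,2\log k)$, and let $\ell=\lceil C_1\alpha^{-1/2}\log^2k\rceil$ for a large absolute constant $C_1$. Let $m$ be the largest integer with $2^{m+1}b\ell\log k<k$. Then

$$m=\log(k\sqrt\alpha)-O(\log\log k).\tag{4}$$

For $1\le i\le m$, a *unit of stage $i$* is a complete binary tree with $b_i=2^{m-i}b$ leaves, each continued by a path, or *leg*, of $\ell_i=2^i\ell$ edges. Begin with one unit of stage 1. For $i<m$, make the far end of every stage-$i$ leg the root of a unit of stage $i+1$. Finally, join the first root by an edge to the root of a balanced binary tree $Y$.

**Proposition 4.1.** *If $m\ge1$ and $k\le|Y|\le k^{2\log k}$, every vertex of stage $m$ is misled. There are at least $2^{m(m-1)/2}$ such vertices, and they form a $1-O(1/\log k)$ fraction of the vertices outside $Y$.*

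The legs double in length, so returning to $Y$ costs less absorption than crossing a neighboring leg. This mechanism disappears as $\alpha\to0$, and the second example uses expanders in its place.

**A graph for $\alpha\to0$.** For a large integer $j$, put $R=2^j$, $T=10j$ and $m=2jT$. The *skeleton* is a rooted tree with levels $0,\dots,m$. A node at level $i<m$ has two children if $T$ divides $i$, and one otherwise, so there are $R^2$ leaves. We build the graph as follows.

1. Replace each skeleton edge by a path of $R$ edges.
2. Join each node of level $i$, by a path of $R$ edges, to its own *terminal* in a large cubic expander $X_i$.
3. Attach a pendant path of $R$ new vertices to each leaf.
4. Attach a pendant path $Y$ of $k$ new vertices to the root.

The maximum degree is 4.

**Proposition 4.2.** *If $k\ge CR\log^4R$, the expanders and terminals can be chosen so that, for all sufficiently small $\alpha$, all $R^3$ vertices added in step 3 are misled.*

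## 5 Conclusions

On bounded-degree graphs, the ranking and classification rules of [15] have guarantees independent of the size of the graph. These guarantees are polynomial exactly when $\alpha$ is at most about the square of the label rate, which gives a reason for the very small values used in [15]. Even then the classifier falls short of the $O(1/p)$ benchmark. The limiting exponent, between 3 and 5, remains open, as does the optimality of $n^{2/3}$ in Corollary 3.4(b). Our upper bounds do not cover unbounded ratios between weights.

## Appendix

Write $\mathcal L=L+\alpha I$, so that $\mathcal Lg_u=e_u$. Let $q(x,y)$ be the probability that the walk from $x$ visits $y$, counting time zero. The strong Markov property gives

$$a_{xy}=q(x,y)a_{yy},\qquad a_{xz}\ge q(x,y)a_{yz}\ge a_{xy}a_{yz}.\tag{5}$$

The first inequality is an equality if every path from $x$ to $z$ contains $y$.

**Lemma A.1.** *We have $g_u(u)\ge1/(\Delta+1)$. For adjacent $x,y$, we have $g_u(y)\le(\Delta+1)g_u(x)$ and $|g_u(x)-g_u(y)|\le1$.*

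*Proof.* The first two claims follow from (1). For the third, suppose $g_u(x)>g_u(y)$, and sum (1) over $S=\{g_u>g_u(y)\}$, as in [15, Theorem 3.3]. This gives

$$\sum_{x'\in S,\,y'\notin S}w_{x'y'}\big(g_u(x')-g_u(y')\big)\le1.$$

All terms are nonnegative, and $w_{xy}\ge1$. □

The next lemma is a discrete form of balayage from classical potential theory.

**Lemma A.2.** *For $t>0$, put $h=\min(g_u,t)$, $\varphi=(g_u-t)_+$ and $\mu=\mathcal Lh=e_u-\mathcal L\varphi$. Then*

$$0\le\mu\le(\Delta+1)t,\qquad\|\mu\|_1=\alpha\|h\|_1=1-\alpha\|\varphi\|_1 .$$

*If $S=\{g_u>t\}$ has size $s$ with $0<s<n$, then $\varphi\le s$, $\|\mu\|_1\ge1-\alpha s^2$, and $\mu$ is supported on at most $(\Delta+1)s$ vertices.*

*Proof.* Where $h=g_u$ we have $\mathcal Lh\ge\mathcal Lg_u\ge0$, and where $h=t$ we have $\mathcal Lh\ge\alpha t$. Also $\mu(x)\le(d_x+\alpha)t$. The identities follow from $\mathbf 1^\top L=0$. Every vertex of $S$ is within $s$ edges of the complement, so Lemma A.1 gives $\varphi\le s$ and $\|\varphi\|_1\le s^2$. Finally, $u\in S$, so $\mu$ vanishes outside $S$ and its neighbors. □

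For the upper bounds, fix $v$ and $k$. Put $S_u=S(u,v)$ and $U=\{u\ne v:|S_u|<k\}$, so that $N_k(v)=|U|+1$. We may assume $U\ne\emptyset$. Let $f=g_v$. For $u\in U$, let $h_u,\varphi_u,\mu_u$ be given by Lemma A.2 at the level $g_u(v)=f(u)$.

**Lemma A.3.** *At every vertex, $\sum_{u\in U}\varphi_u\le2k^2$.*

*Proof.* Join distinct $u,u'\in U$ if $u'\in S_u$ or $u\in S_{u'}$. Every subgraph of this auxiliary graph has average degree below $2k$, so it has a proper coloring with $2k$ colors.

Fix a vertex $x$ and a color. Let $U'$ consist of the $u$ of that color with $\varphi_u(x)>0$, and suppose it is nonempty. By (1), $\sum_{u\in U'}g_u$ attains its maximum at some $z\in U'$. Hence

$$\sum_{u\in U'}\varphi_u(x)=\sum_{u\in U'}\big(g_u(x)-f(u)\big)\le\sum_{u\in U'}\big(g_u(z)-f(u)\big)\le\varphi_z(z)\le k,$$

because $z\notin S_u$ for the other $u\in U'$. Now sum over the colors. □

**Proof of Theorem 3.2.** By Lemma A.2, $\|\mu_u\|_1\ge1/2$. Cauchy–Schwarz then gives $\|\mu_u\|_2^2\ge1/(8\Delta k)$.

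Fix $t>0$, and put $h=\min(f,t)$ and $\mu=\mathcal Lh$. Both $\mu$ and $\mu_u$ are nonnegative with mass at most 1, and $\langle\mu,g_u\rangle=h(u)$. By the symmetry of $\mathcal L$,

$$\begin{aligned}\langle\mu_u-\mu,h_u-h\rangle&=\langle\mu_u,h_u\rangle+\langle\mu,h\rangle-2\langle\mu,g_u-\varphi_u\rangle\\&\le f(u)+t-2\min(f(u),t)+2\langle\mu,\varphi_u\rangle\\&=|f(u)-t|+2\langle\mu,\varphi_u\rangle .\end{aligned}$$

Since $0\prec\mathcal L\preceq3\Delta I$, the left side is at least $\|\mu_u-\mu\|_2^2/(3\Delta)$. Therefore

$$\frac1{8\Delta k}\le\|\mu_u-\mu\|_2^2+2\langle\mu,\mu_u\rangle\le3\Delta|f(u)-t|+6\Delta\langle\mu,\varphi_u\rangle+2\langle\mu,\mu_u\rangle .$$

As $\mu_u\le e_u+W\varphi_u$, Lemma A.3 gives $\sum_u\mu_u\le1+2\Delta k^2$ pointwise. Summing over any $U'\subseteq U$ yields

$$|U'|\le24\Delta^2k\Big(\sum_{u\in U'}|f(u)-t|+6k^2\Big).\tag{6}$$

For the first bound, (6) shows that at most $288\Delta^2k^3$ vertices $u\in U$ have $|f(u)-t|\le1/(48\Delta^2k)$. An ascending path from $v$ to $u$ lies in $S_u\cup\{v\}$, so it has fewer than $k$ edges. By Lemma A.1, $f(u)\in[f(v)-k,f(v)]$. Covering the positive part of this interval by $O(\Delta^2k^2)$ such windows gives $|U|=O(\Delta^4k^5)$.

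For the second bound, let $t$ be a median of $f$ on $U$. Note that $\alpha nf(u)\ge\alpha\|h_u\|_1\ge1/2$. If $f(u)\le t$, then

$$\langle\mu,\varphi_u\rangle\ge\langle\mu,g_u-f(u)\mathbf 1\rangle=f(u)(1-\|\mu\|_1)=\alpha f(u)\|(f-t)_+\|_1\ge\frac{\|(f-t)_+\|_1}{2n}.$$

At least half of $U$ satisfies $f(u)\le t$, so Lemma A.3 gives $\|(f-t)_+\|_1\le8nk^2/|U|$. Apply (6) to $U'=\{u\in U:f(u)\ge t\}$ and use $|U|\le n$. The result is $|U|^2\le672\Delta^2nk^3$. □

For larger $\alpha$ we use a packing argument. Its distance is a variant of the Green metric [2] and of the logarithmic forest distance [5].

**Lemma A.4.** *Suppose $K:=k\sqrt{2\alpha}>1$. For $0<\delta\le1/10$,*

$$\log N_k(v)\le\frac{\log^2(3K)}{2\log(2-5\delta)}+\frac C\delta\log(\Delta k).$$

*Proof.* We may assume $n>k$. Let $\tau=C_0\log(\Delta k)$ for a large absolute constant $C_0$, and define

$$\rho(x,y)=\tau^{-1}\log(1/a_{xy}),\qquad B(x,r)=\{y:\rho(x,y)\le r\}.$$

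The function $\rho$ is symmetric and nonnegative, and it obeys the triangle inequality by (5). Since rows sum to one, $|B(x,r)|\le2^{\tau r}$. As $1/\alpha<2k^2$, Lemma A.1 shows that $\rho(x,x)\le1$ and that $\rho(x,\cdot)$ changes by at most 1 across an edge.

*Step 1: volumes of balls.* Put $t=\sqrt\alpha/(2(\Delta+1)^2)<g_x(x)$. If $\{g_x>t\}$ had size $s\le(2\alpha)^{-1/2}=k/K$, Lemma A.2 would give $1/2\le(\Delta+1)^2st<1/2$. This set lies in $B(x,1)$ when $C_0$ is large, so $|B(x,1)|\ge k/K$ for all $x$.

Now suppose $r\ge2$ and $|B(x,r)|\le k$. A path from $x$ to the outside of this ball contains vertices $y_i$ with $\rho(x,y_i)\in[4i,4i+1]$ for all integers $0\le i\le(r-2)/4$. The balls $B(y_i,1)$ are disjoint and lie in $B(x,r)$. Thus

$$r\ge2,\quad|B(x,r)|\le k\quad\Longrightarrow\quad|B(x,r)|\ge\frac{rk}{6K}.\tag{7}$$

*Step 2: nearly geodesic walks.* Fix $u\in U$ and put $D_u=\rho(u,v)$. Call an ordered pair $x,y\in S_u$ *bad* if

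$$\rho(v,x)+\rho(x,y)+\rho(y,u)>D_u+1.$$

The probability that the walk from $v$ visits $x$, visits $y$ then or later, and is absorbed at $u$ equals $a_{vx}a_{xy}a_{yu}/(a_{xx}a_{yy})$. For a bad pair this is at most $a_{vu}2^{-\tau}((\Delta+1)/\alpha)^2\le a_{vu}/k^2$. There are fewer than $k^2$ pairs, so some trajectory from $v$ to $u$ contains no bad pair in order. Fix one.

For $0\le r<D_u-1$, let $x_u(r)$ be its first vertex with $\rho(u,\cdot)<D_u-r$. This vertex lies in $S_u$, and satisfies $\rho(u,x_u(r))\ge D_u-r-1$ and $\rho(v,x_u(r))>r$. The triangle inequality and the absence of bad pairs give, for $r\le r'<D_u-1$,

$$B(x_u(r),r)\subseteq S_u,\qquad\rho(v,x_u(r))\le r+2,\qquad\rho(x_u(r),x_u(r'))\le r'-r+2.\tag{8}$$

*Step 3: packing.* Let $\beta=2-5\delta$ and $r_i=2\beta^i/\delta$. Among the points $x_u(r_i)$ with $u\in U$ and $r_i<D_u-1$, choose a maximal set $P_i$ whose balls of radius $\delta r_i$ are disjoint. Every such $x_u(r_i)$ is within $2\delta r_i$ of $P_i$. Put $Q_i=\bigcup_{x\in P_i}B(x,r_i)$. By (8), each ball in this union has fewer than $k$ points, and $|P_0|\le2^{\tau(r_0+2)}$.

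For $y\in P_{i+1}$, the ball $B(y,\delta r_{i+1})$ lies in one of the balls forming $Q_i$. This follows from (8) and

$$2\delta r_i+(r_{i+1}-r_i+2)+\delta r_{i+1}\le r_i .$$

By (7), the ball has at least $\beta^{i+1}k/(3K)$ points. Disjointness gives $|P_{i+1}|\le3K\beta^{-(i+1)}|P_i|$, whence

$$|P_i|\le|P_0|\,2^{\,i\log(3K)-\frac12i^2\log\beta}\le|P_0|\,2^{\log^2(3K)/(2\log\beta)}.$$

By (7) and (8), $P_i$ is empty once $r_i>6K$. So only $O(\log(2K))$ indices occur.

Finally, take $u\in U$ outside $B(v,r_0+1)$. Then $r_i<D_u-1\le r_{i+1}$ for some $i$, so $\rho(u,x_u(r_i))<r_{i+1}-r_i+1$ and $u\in Q_i$. Hence $|U|\le2^{\tau(r_0+1)}+k\sum_i|P_i|$, which proves the lemma. □

**Proof of Proposition 4.1.** Define $\theta>0$ by $\cosh\theta=1+\alpha/2$, so that $\sqrt\alpha/2\le\theta\le1$. We first show that the ends $x,y$ of a leg of length $l$, in either order, satisfy

$$\frac{e^{-\theta l}}{4l}\le q(x,y)\le4e^{-\theta l}.\tag{9}$$

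Let $q_0,\dots,q_l=1$ be the values of $q(\cdot,y)$ along the leg, starting at $x$. They obey $q_{i-1}+q_{i+1}=(2+\alpha)q_i$, so

$$1=\frac{q_1\sinh l\theta-q_0\sinh(l-1)\theta}{\sinh\theta}.$$

In a tree the ascending path from $x$ to $y$ is the leg itself. With Lemma A.1, this gives $q_0\le q_1\le4q_0$. Now (9) follows from

$$\frac{\sinh l\theta}{\sinh\theta}\le le^{\theta l},\qquad\frac{\sinh l\theta-\sinh(l-1)\theta}{\sinh\theta}=\frac{\cosh(l-\frac12)\theta}{\cosh(\theta/2)}\ge\frac{e^{\theta l}}4 .$$

Let $u$ lie in a unit of stage $m$, and let $T_u$ be the union of this unit and its ancestor units. Each unit has at most $2^{m+1}b\ell$ vertices and $m<\log k$, so $|T_u|<k$.

Take $z\notin T_u\cup Y$. For some $i<m$, its path to $u$ crosses a whole leg of stage $i$, and then meets the path from $Y$ to $u$ at a vertex $x$ of that unit's binary tree. Hitting probabilities multiply along paths in a tree, so $q(z,x)\le4e^{-\theta\ell_i}$.

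The path from any $y\in Y$ to $x$ crosses one leg of each earlier stage. These legs have total length $\ell_i-2\ell$, and each is shorter than $k$. The path has $O(\log^2k)$ other edges, each contributing a factor of at least $1/4$. Hence

$$q(y,x)\ge2^{-O(\log^2k)}e^{2\theta\ell}e^{-\theta\ell_i}>q(z,x)$$

for large $C_1$, since the implied constant does not depend on $C_1$. By (5),

$$a_{uy}=q(y,x)a_{xu}>q(z,x)a_{xu}=a_{uz},$$

so $u$ is misled.

There are $\prod_{i<m}b_i\ge2^{m(m-1)/2}$ units of stage $m$. All units have the same size up to a factor of 2, and their number grows by a factor of at least $b$ per stage. This gives the stated fraction. □

**Proof of Proposition 4.2.** We solve an ideal electrical network and then approximate it.

*Step 1: the ideal network.* Replace each $X_i$ by one node $o_i$, joined to each of its terminals by a resistance $2/3$. After series reduction, skeleton edges have resistance $R$, and each level-$i$ node is joined to $o_i$ by resistance $R+2/3$. The walk on the skeleton therefore exits to an $o_i$ with probability at least $1/5$ at every step.

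Inject a unit current at a leaf $u$ and hold every $o_i$ at potential zero. Let $s>0$ be the potential on the skeleton, and $s_i$ its average over level $i$. By symmetry, the function equal to $s_i$ on level $i$ is the potential of a unit current spread evenly over the leaves. It is superharmonic for the walk stopped on exit. So a walk from level $i$ visits level $l$ with probability at most $s_i/s_l$.

Now lower each $o_i$ to potential $-\sigma s_i$, where $\sigma=1/(2(m+1))$. At a level-$i$ node the potential becomes $g=s-\eta_i$, where $\eta_i$ is the expectation of $\sigma s_l$ at the exit level $l$. The preceding bounds give

$$\sigma s_i/5\le\eta_i\le\sigma(m+1)s_i=s_i/2.\tag{10}$$

Thus the root and all of $Y$ have potential at least $s_0/2>0$.

If level $i$ has $n_i\le R^2$ nodes, the net current into $o_i$ is

$$\pi_i=\frac{n_i(s_i-\eta_i+\sigma s_i)}{R+2/3}>0.$$

These numbers sum to 1 and do not depend on $u$. The absolute currents through the terminals of $o_i$ sum to at most $2Rs_i$.

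Let $u_i$ be the ancestor of $u$ at level $i$. All but at most two nodes $x$ of that level are at least $2T$ skeleton edges from $u_i$, and they can reach $u$ only through $u_i$. For these nodes and large $j$,

$$s(x)\le(4/5)^{2T}s(u_i)\le(4/5)^{2T}R^2s_i<\sigma s_i/5,$$

so $g(x)<0$ by (10). Potentials are linear along the paths. Hence only $O(mR)$ vertices outside $Y$ have positive potential. Moving the source into the pendant path at $u$ changes potentials only on that path, so the same conclusions hold for all $R^3$ sources.

*Step 2: approximation.* Take a sequence of choices of the cubic graphs $X_i$, with sizes tending to infinity, such that:

- $|X_i|/n\to\pi_i$;
- their spectral gaps are at least an absolute positive constant;
- the balls around their terminals are disjoint trees, with radius tending to infinity.

Such choices exist. With high probability, a random cubic graph of large even order has such a gap [6] and few cycles of any fixed length [3].

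For $X=X_i$, expand the pseudo-inverse as

$$L_X^+=\frac16\sum_{r\ge0}\Big((I-L_X/6)^r-\frac{\mathbf 1\mathbf 1^\top}{|X|}\Big).$$

The spectral gap permits termwise limits. For terminals $z,z'$ we obtain $L_X^+(z,z')\to\frac23\mathbf 1[z=z']$, since $2/3$ is the resistance to infinity in the infinite cubic tree.

For a source $u$, let $\tilde g$ be $L^+e_u$ on the whole graph, shifted to agree with $g$ at the root. It is the potential of a unit current entering at $u$ and leaving uniformly at all vertices. Each edge carries current at most 1, by the level-set argument of Lemma A.1. Let $I_z$ be the current entering $X$ at terminal $z$, and let $\bar g_X$ be the mean of $\tilde g$ on $X$. Then

$$\tilde g|_X=\bar g_X\mathbf 1+\sum_zI_zL_X^+e_z,\qquad\sum_zI_z=\frac{|X|}n.\tag{11}$$

In particular, $\tilde g(z)=\bar g_X+\frac23I_z+o(1)$.

The means and the finitely many potentials on the paths are bounded. Each of their subsequential limits solves the ideal network's equations with current $\pi_i$ removed at $o_i$. That solution is unique once the root potential is fixed. Hence these potentials converge to $g$, and $\bar g_{X_i}\to-\sigma s_i$.

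*Step 3: counting inside an expander.* We use the volume-growth argument of [15, Theorem 3.5]. Put $J=\sum_z|I_z|$, which is eventually at most $3Rs_i$. A superlevel set of $\tilde g|_X$ with size $1\le r\le|X|/2$ has at least $c_0r$ boundary edges in $X$, for an absolute $c_0>0$. Their potential drops sum to at most $J$. Lowering the level by $2J/(c_0r)$ therefore adds at least $c_0r/6$ vertices.

Suppose $r\ge1$ vertices of $X$ have $\tilde g>0$. Iterating and summing a geometric series shows that more than half of $X$ has $\tilde g>-CJ/r$. On the other hand, (11) gives $\|\tilde g|_X-\bar g_X\mathbf 1\|_2=O(J)$. So eventually more than half of $X$ has $\tilde g<-\sigma s_i/2$. It follows that $r\le2CJ/(\sigma s_i)=O(mR)$.

Sum over the $m+1$ expanders and go far enough along the sequence. For every source, all but $O(m^2R)=O(R\log^4R)$ vertices outside $Y$ then lie strictly below all of $Y$. Fix such a graph. By [15, Proposition 2.2], $(a_{ux}-1/n)/\alpha\to L^+_{ux}$ as $\alpha\to0$. These finitely many strict inequalities therefore persist for all small $\alpha$. □

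**Proof of Theorem 3.1.** The upper bound on $H_\Delta$ follows from Theorem 3.2 when $\alpha k^2\le1/2$. Otherwise use Lemma A.4 with small $\delta$, noting that $\frac12\log^2(3K)=F(k,\alpha)+O(\log(2k))$.

By (2), $M_\Delta(p,\alpha)\le\mathbb E\,H_\Delta(\kappa,\alpha)$, where $\kappa$ is geometric with mean $1/p$. Put $\xi=\max(1,p\kappa)$, which has an exponential tail uniformly in $p$. We have

$$F(\kappa,\alpha)\le(1+\varepsilon)F(1/p,\alpha)+O_\varepsilon(\log^2\xi),\qquad\log(\Delta\kappa)\le\log(\Delta/p)+\log\xi .$$

The terms involving $\xi$ contribute a factor of $O_\varepsilon(1)$ to the expectation. Rescaling $\varepsilon$ gives the upper bound on $M_\Delta$.

For the lower bounds, use Proposition 4.1, taking $k=\lfloor1/p\rfloor$ and applying (3) in the case of $M_\Delta$. If $m\ge1$, then (4) gives

$$m(m-1)/2\ge(1-\varepsilon)F(k,\alpha)-C_\varepsilon\log k.$$

If $k<4$ or $m<1$, then $F(k,\alpha)=O(\log(2k))$, and the bounds $H_\Delta,M_\Delta\ge1$ suffice. Rounding $1/p$ changes $F$ by $O(\log(1/p))$. □

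**Proof of Theorem 3.3.** For the lower bounds, apply Proposition 4.2 with the largest admissible $R$, which has order $k/\log^4k$, and use (3). Bounded $k$ is covered by enlarging $C$.

The upper bound on $H_\Delta$ is Theorem 3.2. For $M_\Delta$, take the upper limit termwise in $\sum_kp(1-p)^{k-1}H_\Delta(k,\alpha)$. This is justified because Theorem 3.1 bounds $H_\Delta(k,\alpha)$ by $2^{O(\log^2(\Delta k))}$ uniformly in $\alpha\le1$. □

**Proof of Corollary 3.4.** (a) Theorem 3.1 gives $M_\Delta(p,\alpha)=n^{c^2+o(1)}$, which is $o(n)$ when $c<1$.

For $c>1$, let $k\to\infty$ in Proposition 4.1, with $|Y|$ equal to the number of other vertices. By (4), $m\sim\log k$, and

$$\log n=\sum_i\log b_i+O(\log k)\sim\tfrac12\log^2k.$$

So this size of $Y$ is admissible, and $p=k^{-c+o(1)}$. Thus $pk\to0$ and $p|Y|\to\infty$, and (3) tends to 1. The misled vertices form a $1/2-o(1)$ fraction of the graph.

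(b) The bound $N_k(v)\le C\Delta\sqrt{nk^3}$ holds by Theorem 3.2 for $k\le n^{1/3}$, and trivially for larger $k$. Substituting it into (2) gives $O(\sqrt n\,p^{-3/2})$ expected mistakes. □
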